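# An optimal shrinkage operator and the price of penalization in grouped variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty for grouped variable selection should respect every zero, zero group and tie that is truly present, even when other parts of the prior information are wrong. We study the cost of this requirement in the Gaussian linear model. The estimators are all global minimizers of penalized least squares, with a convex or nonconvex penalty that may depend on the design but not on the response.

For any design and any finite list of linear constraints, we define a norm as the greatest length of a path of successive projections. For fixed dimension and a nonsingular limiting design, its estimator is selection consistent without any irrepresentable condition. As the permitted error probability α tends to zero, it is minimax among all penalties, with risk (2+o(1))σ²Λ² log(1/α), where Λ is the greatest path length from a unit vector. The constant Λ can be exponential in the number p of variables, even at condition numbers arbitrarily close to one. For thresholded least squares on the same designs, Λ² is replaced by O(p).

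A polynomial gap remains at fixed error levels. For any γ>0 and large p, there are nearly orthogonal designs on which every penalized estimator, for some coefficient vector and with probability near one, either selects an irrelevant variable or misses a coefficient of order at least $p^{1/2-\gamma}$ standard errors.

**Keywords:** False selection | Group shrinkage | Irrepresentable condition | k-th largest norm | Nonconvex penalty | Successive projections

## 1 Introduction

We work with the linear model

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where σ>0 is known and the fixed columns $X_1,\dots,X_p$ satisfy $\|X_j\|^2=n$. Here $\|\cdot\|$ is the Euclidean norm. A *penalized estimator* is a measurable choice of a global minimizer

$$\hat\beta(y)\in\arg\min_b\left\{\tfrac12\|y-Xb\|^2+f(b)\right\}.\tag{2}$$

The penalty $f:\mathbb R^p\to(-\infty,\infty]$ may depend on X and σ but not on y. We assume only that the minimum is finite and attained for every y. Write $\mu=X\beta$ and $\hat\mu=X\hat\beta$.

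Different penalties encourage different structures. The LASSO (Tibshirani 1996) produces zeros, the group LASSO (Yuan and Lin 2006) produces zero groups, and OSCAR (Bondell and Reich 2008) produces ties. Gao (2016) sought one operator that is flexible enough for these structures and stays reliable when the prior groups are wrong. She proposed the k-th largest norm (KAN), $\|b\|_{(k)}$, which is the sum of the k largest $|b_j|$, together with a groupwise version. Her proposal raises two questions. Which penalty is best for this purpose, and how good can it be?

Familiar convex penalties recover their structures only under irrepresentable conditions. See Zhao and Yu (2006) for the LASSO, Bogdan et al. (2022) for sorted $\ell_1$ norms, and Graczyk et al. (2023) and Hejný et al. (2024) for general frameworks. Nonconvex penalties avoid these conditions when all nonzero coefficients are large (Loh and Wainwright 2017).

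The lower bounds known to us concern particular penalties (Ji and Jin 2012; Su et al. 2017; Bu et al. 2023), separable penalties (Zhang et al. 2017), or estimation with convex penalties (Celentano and Montanari 2022). Leeb and Pötscher (2008) showed that consistent detection of zeros inflates the maximal risk of any estimator. Their result does not distinguish penalization from other methods.

In this paper we optimize over the whole class (2). We list the candidate constraints, which may come from any number of conflicting group assignments. We then require each true constraint to hold in the fit with probability at least 1−α, whatever β is. As α→0, a single norm is optimal, so nonconvexity brings no first-order gain. Yet the best penalty can be exponentially worse than thresholding the least squares coefficients.

Section 2 constructs the norm, and Sect. 3 proves its optimality and evaluates the price. Section 4 gives lower bounds at fixed error levels, including for data-driven tuning. Sections 5 and 6 discuss computation and scope. All proofs are in the Appendix.

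## 2 The path norm shrinkage operator

Let V be the column space of X and let $r=\dim V\ge1$. Write $P_A$ for the orthogonal projection onto a subspace A, and $A\ominus B$ for the orthogonal complement of B in A. Let $\mathcal L$ be a finite family of proper subspaces of V with intersection {0}. Each $L\in\mathcal L$ represents the candidate constraint $\mu\in L$.

If X has rank p, any linear constraint on β has this form, including $\beta_j=0$, $\beta_g=0$ for a group g, and $\beta_i=\pm\beta_j$. If p>n, one may take the spans of at most q<r columns. These identify the support of a q-sparse vector whenever any 2q columns are independent.

An estimator has *level α* if

$$\Pr\nolimits_\mu(\hat\mu\notin L)\le\alpha\qquad\text{for all }L\in\mathcal L\text{ and all }\mu\in L.\tag{3}$$

A *path* from $x\in V$ is a finite sequence $x_0=x$, $x_i=P_{L_i}x_{i-1}$, with $L_i\in\mathcal L$. Define

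$$\Omega(x)=\sup_{\text{paths from }x}\ \sum_i\|x_{i-1}-x_i\|,\qquad \Lambda=\sup_{x\in V,\ \|x\|=1}\Omega(x).\tag{4}$$

We call Ω the *path norm*. For its dual description, put $K_0=\{0\}$ and

$$K_N=\{P_Lv+u:\ v\in K_{N-1},\ L\in\mathcal L,\ u\in V\ominus L,\ \|u\|\le1\}.\tag{5}$$

These sets are symmetric and increase with N. Let K be the closed convex hull of their union.

**Lemma 1.** *The constant Λ is finite, and Ω is a norm on V with dual unit ball K. For every intersection A of members of $\mathcal L$,*

$$\Omega(x)\ge\Omega(P_Ax)+\|x-P_Ax\|.\tag{6}$$

The finiteness in Lemma 1 is known. Güntürk and Thao (2019) bounded the lengths of such paths, following boundedness theorems of Aharoni et al. (1984) and Meshulam (1996). Our quantitative proof adapts an invariant set used for polyhedral hysteresis operators (Krejčí 1999); see also Dupuis and Ishii (1991). Inequality (6) resembles weak decomposability (van de Geer 2014), but it is taken in the geometry of the design.

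### 2.1 Path norm estimator

The path norm estimator is (2) with $f(b)=\lambda\Omega(Xb)$ and λ>0. Its fit is unique.

**Theorem 1.** *For every X and $\mathcal L$, the path norm estimator has the following properties.*

1. *If $L\in\mathcal L$ and $\operatorname{dist}(P_Vy,L)\le\lambda$, then $\hat\mu\in L$.*
2. *Always $P_Vy-\hat\mu\in\lambda K$, and $\hat\mu=0$ if and only if $P_Vy\in\lambda K$.*
3. *Let p, σ, β and the list of constraints on β be fixed, and let $X'X/n$ tend to a positive definite matrix. If $\lambda\to\infty$ and $\lambda/\sqrt n\to0$, then with probability tending to one $\hat\beta$ satisfies exactly those listed constraints that β satisfies.*

By part 1, the estimator has level α when $\lambda^2/\sigma^2$ is the upper α quantile of $\chi^2_m$, where m is the largest codimension in V of a member of $\mathcal L$. Part 3 holds for every β and every positive definite limit. Convexity therefore does not force an irrepresentable condition.

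### 2.2 Groups, ties and the KAN norms

For orthogonal designs, the construction returns familiar penalties.

**Proposition 1.** *Let $X'X=nI$. Then $\Omega(Xb)/\sqrt n$ equals*

1. *$\|b\|_1$, for the constraints $\beta_j=0$;*
2. *$\sum_g\|b_g\|$, for the constraints $\beta_g=0$ over a partition into groups;*
3. *$\|b\|_1+\sqrt2\sum_{k=1}^{p-1}\|b\|_{(k)}$, for the constraints $\beta_j=0$ and $\beta_i=\pm\beta_j$, $i\ne j$.*

The third case is grouping without prior group information, and it uses all the KAN norms at once. The result is an OSCAR penalty. Graczyk et al. (2025) obtained OSCAR weights by optimizing a geometric criterion within the sorted $\ell_1$ family. The next section compares the path norm with all penalties.

## 3 Optimality among all penalties

### 3.1 The exact price

Let $z_\alpha$ be the upper α quantile of N(0,1). Interiors are taken relative to V.

**Theorem 2.** *Fix X, $\mathcal L$ and σ.*

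1. *Let $0<\alpha<\delta<1$ and $N\ge1$. If $\mu=\sigma(z_\alpha-z_\delta)v$ with v interior to the convex hull of $K_N$, then every penalized estimator of level α satisfies*
$$\Pr\nolimits_\mu(\hat\mu=0)\ge1-4rN\delta.$$
2. *As α→0,*
$$\inf_{\hat\beta}\ \sup_\beta E\|X(\hat\beta-\beta)\|^2=(2+o(1))\,\sigma^2\Lambda^2\log(1/\alpha),\tag{7}$$
*where the infimum is over all penalized estimators of level α. The path norm estimator attains (7).*

To first order, every penalized estimator of level α is blind to the signals in $\sigma z_\alpha K$. By Theorem 1, this is exactly the region that the path norm estimator sends to zero.

### 3.2 The size of the price

Consider ordinary variable selection with rank X=p. Then $\mathcal L$ consists of the hyperplanes $H_j=\operatorname{span}\{X_i:i\ne j\}$. Let $a_j\in V$ be the unit normal to $H_j$ with $a_j'X_j>0$. The z-statistic of variable j is $a_j'y/\sigma$, and $R=(a_i'a_j)$ is the correlation matrix of the least squares coefficients.

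**Theorem 3.** *For variable selection with rank X=p, the following hold.*

1. *For every design, $\Lambda\le p/\sqrt{\det R}$.*
2. *If $R_{ij}=2^{-|i-j|/2}$, so that $X'X$ is tridiagonal, then $2^{(p-1)/2}\le\Lambda\le p\,2^{(p-1)/2}$.*
3. *Let $0<\theta\le1$. Over the designs for which $X'X$ has condition number at most 1+θ,*
$$\tfrac14\,2^{\theta^2p/8192}\le\sup_X\Lambda\le p\,e^{\theta^2p/4}.$$

For comparison, take the least squares estimate and set to zero each coefficient whose z-statistic is at most $z_{\alpha/2}$ in absolute value. This rule has level α. It changes each $a_j'\hat\mu$ by at most $\sigma z_{\alpha/2}$, so its maximal risk is at most

$$(2+o(1))\,\sigma^2\{p/\lambda_{\min}(R)\}\log(1/\alpha).$$

The factor in braces is at most 6p in part 2 and at most 2p in part 3. The exponential factor in (7) is thus a cost of having the form (2).

## 4 Selection at a fixed error level

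Formula (7) concerns very small α. We now show that a polynomial loss occurs at ordinary levels. A *false selection* is the event $\operatorname{supp}\hat\beta\not\subset\operatorname{supp}\beta$.

### 4.1 Arbitrary designs

Here p>n is allowed. Fix a variable j and a set J of q≥1 other variables. Let $P_J$ project onto the span of the columns in J, and put

$$\rho_{ij}=X_i'X_j/n,\qquad \nu=\|(I-P_J)X_j\|^2/n.$$

**Theorem 4.** *Let 0<α<1/11. Suppose a penalized estimator makes a false selection with probability at most α for every β supported in $J\cup\{j\}$. If β is supported on {j} and*

$$|\beta_j|\le\frac{\sigma\,\nu\sum_{i\in J}|\rho_{ij}|}{6\sqrt{n\log(q/\alpha)}},\tag{8}$$

*then $\Pr_\beta(\hat\beta=0)\ge1-11\alpha$.*

For example, take a group of q+1 variables with common correlation ρ∈(0,1), the within-group structure used in most of the simulations of Gao (2016). Then $\nu\sum_i|\rho_{ij}|\ge\rho(1-\rho)q$. For fixed ρ, the undetectable signal size grows almost linearly with the group size, whatever the penalty.

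### 4.2 Data-driven tuning

In practice a penalty is chosen from a grid by BIC or cross validation. The next result covers any such choice, even one made by an oracle.

**Theorem 5.** *Fix $0<\theta\le1$ and $0<\gamma\le1/2$. For all $n\ge p\ge p_0(\theta,\gamma)$, there are a design whose Gram matrix has condition number at most 1+θ and a finitely supported prior on β with the following property. For every penalized estimator, the event*

$$\{j:|\beta_j|\ge\sigma p^{1/2-\gamma}/\sqrt n\}\ \subset\ \operatorname{supp}\hat\beta\ \subset\ \operatorname{supp}\beta\tag{9}$$

*has probability at most $\exp(-p^{\gamma/3})$ under this prior and model (1).*

Given a list of at most $\exp(p^{\gamma/3}/2)$ penalized estimators, a union bound yields a β at which all of them fail, with probability at least $1-\exp(-p^{\gamma/3}/2)$. On the same design, Bonferroni z-tests achieve (9) with probability at least 1−α for every β, even when $p^{1/2-\gamma}$ is replaced by $4\sqrt{\log(2p/\alpha)}$.

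## 5 Computation

The proof of Lemma 1 gives a finite substitute for the path norm. With the numbers $d_A$ and D defined there, put

$$\widetilde\Omega(x)=\min\Big\{\sum_A\sqrt{D^2-d_A^2}\,\|x_A\|:\ x_A\in A,\ \sum_Ax_A=x\Big\},$$

where A ranges over V and the intersections of members of $\mathcal L$. This is a latent group norm in the sense of Jacob et al. (2009). Its dual ball is the set $\widetilde K$ in (11). The invariance of that set gives (6) for $\widetilde\Omega$, so Theorem 1 holds with $\widetilde K$ in place of K.

The resulting estimator is a second-order cone program. Its size is exponential in general, and we do not claim a polynomial-time algorithm.

## 6 Discussion

The path norm shows that one convex operator can recover zeros, overlapping groups and ties under any nonsingular design. The lower bounds show that its cost comes from penalized least squares itself and cannot be removed by a better shaped penalty.

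The lower bounds require error control for coefficient vectors that contain weak effects. They therefore do not conflict with selection results that assume all nonzero effects are large. They also concern global minimizers of (2). They need not apply to local minimizers, to penalties built from a pilot estimate, to other losses, or to thresholding after the fit.

At a fixed level α we have proved lower bounds without a matching optimal penalty. In particular, we do not know whether the exponent 1/2 in Theorem 5 can be increased.

## Appendix

We use Halperin's (1962) theorem: cyclic products of finitely many orthogonal projections converge pointwise to the projection onto the intersection of their ranges.

### Proof of Lemma 1

The support function $\Omega_N$ of $K_N$ satisfies $\Omega_0=0$ and

$$\Omega_N(x)=\max_{L\in\mathcal L}\{\|x-P_Lx\|+\Omega_{N-1}(P_Lx)\}.$$

Hence $\Omega_N(x)$ is the greatest length of an N-step path from x, and Ω is the support function of K. The set $K_1$ spans V because $\bigcap\mathcal L=\{0\}$. So Ω is a norm once we show that K is bounded.

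Let $\mathcal I$ consist of V and all intersections of members of $\mathcal L$. For $A\in\mathcal I$ and $L\in\mathcal L$ with $A\not\subset L$, put

$$s(A,L)=\min\{\operatorname{dist}(e,L):e\in A\ominus(A\cap L),\ \|e\|=1\}\in(0,1].$$

By recursion on decreasing dimension, choose $d_V=0$ and numbers $d_A$ such that

$$d_{A\cap L}\ge(d_A+1)/s(A,L)\quad\text{for all such pairs.}\tag{10}$$

Then $d_A\ge1$ for $A\ne V$, and $D=d_{\{0\}}$ exceeds all the other $d_A$. Define

$$\widetilde K=\{v\in V:\|P_Av\|^2+d_A^2\le D^2\text{ for all }A\in\mathcal I\}.\tag{11}$$

This set is closed and convex, contains 0, and lies in the ball of radius D. We show that it is invariant under the steps in (5).

Let $v\in\widetilde K$ and $v^+=P_Lv+u$. If $A\subset L$, then $P_Av^+=P_Av$. Otherwise put $B=A\cap L$, $w=P_Lv-P_Bv$, and $t=\max\{\|w\|,(d_B^2-1)^{1/2}\}$. The constraints in (11) for L and B give

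$$\|P_Bv\|^2+t^2+1\le D^2.$$

Choose a unit vector $e\in A\ominus B$ with $e'(w+u)=\|P_{A\ominus B}(w+u)\|$. Put $s=\operatorname{dist}(e,L)\ge s(A,L)$ and $c=(1-s^2)^{1/2}$. Since $w\in L$ and $u\perp L$, we have $e'(w+u)\le ct+s$. Therefore

$$\|P_Av^+\|^2\le D^2-t^2-1+(ct+s)^2=D^2-(st-c)^2.$$

By (10), $(st)^2\ge(d_A+1)^2-s^2\ge(d_A+c)^2$. Thus $st-c\ge d_A$, and $v^+\in\widetilde K$. It follows that $K\subset\widetilde K$ and

$$\Lambda\le D.\tag{12}$$

For $A\in\mathcal L$, inequality (6) follows by prefixing one step to a path. For an intersection A, sum these inequalities along the cyclic path converging to $P_Ax$, and use the triangle inequality and the continuity of Ω. □

### Proof of Theorem 1

Put $\bar y=P_Vy$. The fit minimizes $Q(x)=\frac12\|\bar y-x\|^2+\lambda\Omega(x)$ over V. With $w=x-P_Lx$, inequality (6) gives

$$Q(x)-Q(P_Lx)\ge\tfrac12\|w\|^2+\{\lambda-\operatorname{dist}(\bar y,L)\}\|w\|.$$

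This proves part 1. Part 2 follows from the optimality condition $\bar y-\hat\mu\in\lambda\,\partial\Omega(\hat\mu)$, since $\partial\Omega(x)\subset K=\partial\Omega(0)$.

For part 3, note that $s(A,L)$ is the minimum of $\operatorname{dist}(x,L)/\operatorname{dist}(x,A\cap L)$ over $x\in A\setminus L$. For large n, the norms $\|Xb\|/\sqrt n$ are uniformly equivalent to $\|b\|$. The numbers $s(A,L)$ are therefore bounded away from zero, and Λ is bounded by (10) and (12).

With probability tending to one, $\|P_V\varepsilon\|\le\lambda$. On this event part 1 enforces every true constraint, and part 2 gives $\|\hat\mu-\mu\|\le\lambda(\Lambda+1)=o(\sqrt n)$. Each false constraint is at distance of order $\sqrt n$ from μ, so the fit does not satisfy it. □

### Proof of Proposition 1

Identify V isometrically with $\mathbb R^p$ through the basis $X_j/\sqrt n$. In the first two cases each step sets one block to zero, and the formulas follow.

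In the third case, call the proposed norm g. Then $g(x)=\max_w w'x$, where w ranges over the signed permutations of

$$(1+\sqrt2(p-1),\dots,1+\sqrt2,1).$$

This set is invariant under reflection in each listed hyperplane H, and $|w'a|\ge1$ for a unit normal a of H. Write $x=P_Hx+ta$ with t≥0. Choose w maximizing $w'P_Hx$, and reflect it if necessary so that $w'a\ge1$. Then $g(x)\ge g(P_Hx)+t$. Summing along paths gives $\Omega\le g$.

Conversely, by symmetry assume $x_1\ge\dots\ge x_p\ge0$. Averaging two adjacent coordinates, or setting $x_p$ to zero, preserves this order and lowers g by exactly the length of the step. Cyclic repetition of these steps converges to 0. Hence $\Omega\ge g$. □

### A property of all penalized estimators

For any penalty in (2), the function

$$\varphi(y)=\max_b\{y'Xb-\tfrac12\|Xb\|^2-f(b)\}$$

is finite and convex, and $\hat\mu(y)$ is a subgradient at y. This is standard; see Gribonval and Nikolova (2020). Explicitly,

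$$\varphi(y)-\varphi(\tilde y)\le\hat\mu(y)'(y-\tilde y)\qquad\text{for all }y,\tilde y.\tag{13}$$

The lower bounds use no other property of (2).

### Proof of Theorem 2

Put $\lambda=\sigma(z_\alpha-z_\delta)$. By (3) and the Neyman–Pearson lemma,

$$\Pr\{\hat\mu(x+\varepsilon)\notin L\}\le\delta\quad\text{whenever }x\in V,\ \operatorname{dist}(x,L)\le\lambda.\tag{14}$$

Each $w\in K_N$ is the end of a chain $w_0=0$, $w_i=P_{L_i}w_{i-1}+u_i$, $1\le i\le N$. Here $\operatorname{dist}(w_i,L_i)\le1$ and $w_i-w_{i-1}\perp L_i$.

Use the same noise vector at every point of the chain. By (14), outside an event of probability at most Nδ, we have $\hat\mu(\lambda w_i+\varepsilon)\in L_i$ for all i. Then (13) gives $\varphi(\lambda w_i+\varepsilon)\le\varphi(\lambda w_{i-1}+\varepsilon)$, and so

$$\varphi(\lambda w+\varepsilon)\le\varphi(\varepsilon).\tag{15}$$

By Steinitz's theorem, an interior point of the convex hull of a set in r dimensions is interior to the hull of at most 2r of its points. Apply this to v and $K_N$, and add the negatives of the chosen points. We obtain a symmetric polytope Π, generated by at most 4r points of $K_N$, with v and 0 in its interior.

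With probability at least $1-4rN\delta$, inequality (15) holds at all these points. The convex function $w\mapsto\varphi(\lambda w+\varepsilon)$ then attains its maximum over Π at the interior point 0, so it is constant on Π. Hence the subgradient $\hat\mu(\lambda v+\varepsilon)$ is orthogonal to V. It also belongs to V, so it is zero. This proves part 1.

For part 2, choose N and v as in part 1 with $\|v\|$ arbitrarily close to Λ. The maximal risk is at least $(1-4rN\delta)\sigma^2(z_\alpha-z_\delta)^2\|v\|^2$. Divide by $\log(1/\alpha)$, let α→0, and then let δ→0. This gives the lower bound.

The path norm estimator has level α for some λ with $\lambda^2=(2+o(1))\sigma^2\log(1/\alpha)$. It satisfies $\|\hat\mu-\mu\|\le\lambda\Lambda+\|P_V\varepsilon\|$, which gives the upper bound. □

### Construction of long paths

A *submodel* is the span of a subset of the columns. In the setting of Theorem 3, inequality (6) shows that a path from x through submodels has length at most Ω(x).

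Apply Gram–Schmidt to the normals, writing $a_j=\sum_{i\le j}A_{ij}e_i$ with $e_1,\dots,e_p$ orthonormal and $A_{jj}>0$. Put $F_{p+1}=\{0\}$ and

$$F_j=\operatorname{span}(e_j,\dots,e_p)=\operatorname{span}(X_j,\dots,X_p).$$

A *j-path* goes from $e_j$ to 0 through submodels containing $F_{j+1}$. A single projection onto $F_{j+1}$ is an example.

The projections of a j-path take $te_j+x$ to x for any $x\in F_{j+1}$, with the length multiplied by $|t|$. We can therefore remove the coordinates of any vector in increasing order, and the lengths add. We apply this after projecting $e_j$ onto $H_j$. That step has length $A_{jj}$ and ends at

$$(1-A_{jj}^2)e_j-A_{jj}\sum_{i<j}A_{ij}e_i.\tag{16}$$

**Lemma 2.** *Let $0<\theta\le1$ and $\eta=\theta/16$. Let b≥2 be a power of two, let m≥1, and put k=mb. There is a k×k matrix Z, with columns of squared norm n, such that:*

1. *the eigenvalues of $Z'Z/n$ lie in $[(1+\theta)^{-1/2},(1+\theta)^{1/2}]$;*
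2. *some path through its submodels starts at $Z_k/\sqrt n$, has at most $3b^{m-1}-2$ steps, and has length at least $(\eta\sqrt b/2)^{m-1}$.*

*Proof.* Divide the indices into m consecutive layers of size b. Let S have, in each block immediately above the diagonal, an orthogonal matrix with entries $\pm b^{-1/2}$, and zeros elsewhere. Such blocks exist by Sylvester's Hadamard construction. Put $U=I+\eta S$, and obtain Z by rescaling the columns of $(U')^{-1}$.

The singular values of U lie in $[1-\eta,1+\eta]$. Those of $Z/\sqrt n$ therefore lie between $(1-\eta)/(1+\eta)$ and its reciprocal. Since $\{(1+\eta)/(1-\eta)\}^4\le1+\theta$, part 1 follows.

The normals $a_j$ are the normalized columns of the upper triangular matrix U. So the $e_j$ are the standard basis vectors, and $Z_k=\sqrt n\,e_k$.

For j in the first layer, use the one-step j-path. For j in a later layer, first project onto $H_j$. By (16), this creates b coordinates in the previous layer, each of magnitude $\eta/\{(1+\eta^2)\sqrt b\}$. Remove them in increasing order using their own paths, and finally project onto $F_{j+1}$.

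From one layer to the next, the length is multiplied by at least $\eta\sqrt b/2$, and the number of steps changes from N to bN+2. Induction proves part 2. □

### Proof of Theorem 3

For $A=\bigcap_{i\in J}H_i$ and $j\notin J$,

$$s(A,H_j)=\|P_Aa_j\|=(\det R_{J\cup\{j\}}/\det R_J)^{1/2},$$

where $R_J$ is the principal submatrix and $\det R_\emptyset=1$. Since $\det R_J\le1$, the choice $d_A=|J|/\sqrt{\det R_J}$ satisfies (10). Part 1 follows from (12).

For part 2, let $\ell_j$ be the supremum of the lengths of j-paths. It is finite by Lemma 1. Formula (16) gives

$$\ell_j\ge A_{jj}+A_{jj}\sum_{i<j}|A_{ij}|\ell_i+(1-A_{jj}^2)\ell_j,$$

that is, $A_{jj}\ell_j\ge1+\sum_{i<j}|A_{ij}|\ell_i$.

For the stated R, we have $a_1=e_1$ and $a_j=(a_{j-1}+e_j)/\sqrt2$. Hence $h_j=\sum_{i\le j}A_{ij}\ell_i$ satisfies $h_1\ge1$ and $h_j\ge1+\sqrt2\,h_{j-1}$. Thus $\Lambda\ge\Omega(a_p)\ge h_p\ge2^{(p-1)/2}$. The upper bound follows from part 1 and $\det R=2^{-(p-1)}$.

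In part 3, the eigenvalues $t_i$ of R lie in $[(1+\theta)^{-1},1+\theta]$ and sum to p. Therefore

$$-\log\det R=\sum_i(t_i-1-\log t_i)\le p\theta^2/2,$$

and part 1 gives the upper bound.

For the lower bound, use Lemma 2 with $16/\eta^2\le b<32/\eta^2$ and $m=\lfloor p/b\rfloor$, and complete the design with orthogonal columns. Then $\Lambda\ge2^{m-1}\ge\frac14 2^{\theta^2p/8192}$. If m=0, use Λ≥1 instead. □

### Proof of Theorem 4

Let t be the value of $\beta_j$ in (8). The case t=0 is immediate, and t<0 follows by reversing signs. So assume t>0. Put $h=\{8\log(q/\alpha)\}^{-1/2}$ and $b=h\sigma/\sqrt n$. Choose $s_i\in\{-1,1\}$ with $s_i\rho_{ij}=|\rho_{ij}|$.

For $\xi\in\{0,1\}^J$, give variable $i\in J$ the coefficient $bs_i\xi_i$. Give variable j the coefficient $-m(\xi)$, where $m(\xi)=b\sum_i|\rho_{ij}|\xi_i$. The resulting mean is

$$v_1(\xi)=b\sum_{i\in J}s_i\xi_i(X_i-\rho_{ij}X_j),$$

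which is orthogonal to $X_j$.

*Weak effects are rarely selected.* Draw ξ uniformly. Let $\hat\imath$ be the smallest selected index other than j, if there is one. The probability that $\hat\imath$ exists and is irrelevant is at most α.

Changing $\xi_i$ from 0 to 1 moves the mean by at most hσ. Under the law with $\xi_i=1$, the likelihood ratio therefore exceeds 2 with probability at most

$$\Pr\{N(0,1)>(\log2)/h-h/2\}\le\Pr\{N(0,1)>1/(2h)\}\le\alpha/(2q).$$

It follows that

$$\Pr(\hat\imath=i,\xi_i=1)\le2\Pr(\hat\imath=i,\xi_i=0)+\alpha/(4q).$$

Summing over $i\in J$ shows that $\hat\imath$ exists with probability at most 13α/4.

At least half of the vectors ξ satisfy $m(\xi)\ge\frac b2\sum_i|\rho_{ij}|$. Fix one of them for which $\hat\imath$ exists with probability at most 7α.

*A path of three steps.* Put $v_1=v_1(\xi)$ and $v_2=P_Jv_1$, and let $v_3$ be the projection of $v_2$ onto the span of $X_j$. Since $v_2=v_1+m(\xi)(I-P_J)X_j$, we have $v_3=m(\xi)\nu X_j$. By (8) and $4\sqrt2<6$, we have $0<t<m(\xi)\nu$.

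Use a common noise vector at all these means. With probability at least 1−11α, no variable other than j is selected at mean $v_1$, and there is no false selection at the means $v_2$, $v_3$, 0 and $tX_j$. On this event, (13) gives

$$\varphi(v_3+\varepsilon)\le\varphi(v_2+\varepsilon)\le\varphi(v_1+\varepsilon)\le\varphi(\varepsilon).$$

Also $\hat\mu(\varepsilon)=0$, so ε minimizes φ. Thus φ is constant on the segment from ε to $v_3+\varepsilon$, and $\hat\mu(tX_j+\varepsilon)$ is orthogonal to $X_j$. Since $\hat\beta(tX_j+\varepsilon)$ is supported on {j}, it is zero. □

### Proof of Theorem 5

*The design.* Put $m=\lceil3/(2\gamma)\rceil$, and let b be the largest power of two with $b^{m+1}\le p$. Take Z from Lemma 2, with k=mb. Form X from $G=\lfloor p/k\rfloor$ copies of Z on disjoint sets of rows, and complete it with orthogonal columns. Its Gram matrix has condition number at most 1+θ.

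*The prior.* Let $x_0=e_k,\dots,x_N$ be the path in Lemma 2, and let ℓ be its length. Set $\lambda=\sigma/\sqrt k$. We define M=N+3 points $v_c\in\mathbb R^k$ and submodels $A_c$ of one block.

Start with $v_0=0$ and $A_0=\{0\}$. For $1\le c\le N$, put $i=N+1-c$. Let $A_c$ be the submodel used at step i, and let $u_c$ be the unit direction of $x_{i-1}-x_i$, or zero if that step is zero. Define $v_c=P_{A_c}v_{c-1}+\lambda u_c$. Then

$$v_c'x_{i-1}=v_{c-1}'x_i+\lambda\|x_{i-1}-x_i\|,$$

so $v_N'e_k=\lambda\ell$. Finally put

$$v_{N+1}=\lambda\ell e_k,\qquad v_{N+2}=\tfrac12\lambda\ell e_k,\qquad A_{N+1}=A_{N+2}=\operatorname{span}(e_k).$$

By construction,

$$v_c-v_{c-1}\perp A_c\quad(1\le c\le N+1),\qquad \operatorname{dist}(v_c,A_c)\le\lambda\quad\text{for all }c.\tag{17}$$

Each block g draws an independent uniform label $c_g\in\{0,\dots,N+2\}$ and has mean $P_{A_{c_g}}v_{c_g}$. The remaining coefficients are zero. A block with label N+2 has a single nonzero coefficient, of size

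$$\frac{\lambda\ell}{2\sqrt n}\ge C(m,\theta)\frac{\sigma b^{(m-2)/2}}{\sqrt n},\qquad C(m,\theta)>0.$$

For large p this exceeds $\sigma p^{1/2-\gamma}/\sqrt n$, because $b>p^{1/(m+1)}/2$ and $3/(2m+2)<\gamma$.

*A common noise component.* Given $c_g$, the vector $\zeta_g=y_g-v_{c_g}$ is Gaussian with covariance $\sigma^2I_k$ and a mean of norm at most λ. For every label, its density dominates

$$\psi(\zeta)=\phi_\sigma(\zeta)\exp\{-\lambda\|\zeta\|/\sigma^2-\lambda^2/(2\sigma^2)\},$$

where $\phi_\sigma$ is the $N(0,\sigma^2I_k)$ density. By Jensen's inequality, the mass π of ψ is at least $e^{-3/2}$.

We may therefore declare each block *active* with probability π, independently across blocks and of the labels, and draw $\zeta_g$ from ψ/π in the active blocks. Inactive blocks use the remaining part of their density. Condition on the active set I, on $\zeta_g$ for $g\in I$, and on all labels and data outside these blocks. The labels $\mathbf c=(c_g)_{g\in I}$ remain uniform, and they determine the response $y(\mathbf c)$.

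*Successful labelings contain no cycle.* Call $\mathbf c$ good if (9) holds. For a good $\mathbf c$, the fit $\hat\mu_g$ in block g lies in $A_{c_g}$. If $c_g=N+2$, it equals $t_ge_k$ with $t_g\ne0$. Define

$$c_g^-=\begin{cases}c_g-1,&1\le c_g\le N+1,\\ N+2,&c_g=0,\\ N+1,&c_g=N+2\text{ and }t_g>0,\\ 0,&c_g=N+2\text{ and }t_g<0.\end{cases}$$

By (17) and the definitions, $\hat\mu_g'(v_{c_g}-v_{c_g^-})\le0$, with strict inequality when $c_g=N+2$.

For good $\mathbf c$, write $\mathbf c\to\tilde{\mathbf c}$ if $\tilde{\mathbf c}\ne\mathbf c$ and $\tilde c_g\in\{c_g,c_g^-\}$ for all g. Then (13) gives $\varphi(y(\mathbf c))\le\varphi(y(\tilde{\mathbf c}))$. The inequality is strict if some block leaves the label N+2.

Along a directed cycle, any block that moves must at some point increase its label. The only increasing move is from 0 to N+2, so that block must also leave N+2. This would force φ to increase strictly around the cycle. Hence there is no directed cycle of good labelings.

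*Counting.* We use the rank method for directed graph capacities (Calderbank et al. 1993; Blokhuis 1993). Let $\mathbf 1_c$ be the standard basis vectors of $\mathbb R^M$. To each good $\mathbf c$ attach the tensor

$$T_{\mathbf c}=\bigotimes_{g\in I}(\mathbf 1_{c_g}-\mathbf 1_{c_g^-}).$$

Its entry at $\mathbf c$ is 1. Its entry at any other $\tilde{\mathbf c}$ vanishes unless $\mathbf c\to\tilde{\mathbf c}$. Since there is no cycle, the good labelings can be ordered so that the matrix of these entries is triangular with unit diagonal. The tensors are thus linearly independent.

Each factor has coordinate sum zero, so all the tensors lie in a space of dimension $(M-1)^{|I|}$. The conditional probability of (9) is therefore at most $(1-1/M)^{|I|}$. Averaging over I bounds its probability by

$$(1-\pi/M)^G\le\exp(-\pi G/M).$$

For large p, we have $G\ge b^m/(2m)$ and $M\le4b^{m-1}$. Hence

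$$\pi G/M\ge e^{-3/2}b/(8m)\ge p^{1/(m+2)}\ge p^{\gamma/3}.\qquad\square$$
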